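# REALIZABLE JACOBIANS OF FLOW PRIORS AND THE LIMITS OF REPLANNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

State optimization steers a flow prior through the Jacobians of its remaining transport. We ask which Jacobian histories an actual data distribution can produce along a trajectory. For log-concave priors of condition number $\kappa$, we give a two-time inequality that is necessary and sufficient for a history to arise as a limit along distant seeds. The inequality holds automatically when one coordinate is spare, which lets us solve three worst-case problems. Dense replanning can raise the spectral contrast from $1$ to $(2/\pi+o(1))\kappa^{1/4}$, and no further. In dimension at least three, the flow-matching (Kim–Milman) map is monotone for all such priors if and only if $\kappa\le e^{2\pi}$. Finally, a planner that differentiates the denoiser is guaranteed not to worsen a linear objective, to first order, exactly up to $\kappa\approx10.72$ on a fixed finite grid, and exactly up to $e^{2\pi}\approx535.5$ with dense uniform replanning. Placement can therefore replace prediction depth only up to a sharp condition number.

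## 1 INTRODUCTION

Training-free inverse solvers lower a fidelity objective by perturbing the trajectory of a pretrained flow (Ben-Hamu et al., 2024; Huang et al., 2026). Receding-Horizon State Optimization (RHSO; Anonymous, 2026) corrects the state at several stages. A small correction $\Delta$ at time $t$ moves the final sample by $J_t\Delta$, where $J_t$ is the Jacobian of the remaining transport. The path $t\mapsto J_t$ thus determines the method's first-order behaviour.

For Gaussian data these matrices are symmetric and commute, and every later stage improves the conditioning of the control problem. Anonymous (2026, Proposition 9) also exhibit a linear system in which a later stage is worse conditioned, but leave open whether any data distribution produces it. The difficulty is that a single distribution fixes the velocity at every noise level, so the linearized dynamics cannot obviously be prescribed one time at a time. We ask the general question: *which Jacobian histories can a flow prior have?*

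Our contributions are: **(i) A realization theorem.** We characterize the histories that log-concave priors produce along distant seeds. With one spare coordinate, the classical single-time bounds are the only constraints. In the plane there are others (Section 3). **(ii) The worst case for placement.** We find the largest possible contrast of every stage set, given the extreme eigenvalues of the source stage (Section 4.1). **(iii) The worst case for depth.** Dense replanning through the denoiser equals, to first order, a single Jacobian-free step on the seed. We determine exactly when that step can point uphill (Sections 4.2 and 4.3).

## 2 BACKGROUND

### 2.1 Flow priors and state optimization

Let $X_t=(1-t)X_0+tX_1$, with $X_0\sim\mathcal N(0,I_d)$ independent of $X_1\sim p$. The exact denoiser and velocity are

$$D_t(x)=\mathbb E[X_1\mid X_t=x],\qquad v_t(x)=\frac{D_t(x)-x}{1-t}$$

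(Lipman et al., 2023). Their flow $\Psi_{t\to t'}$ is the map that a MeanFlow model learns (Geng et al., 2025). Along the trajectory $x_t$ of a seed $x_0$, write

$$A_t=\nabla v_t(x_t),\quad B_t=\nabla D_t(x_t)=I+(1-t)A_t,\quad J_t=\nabla\Psi_{t\to1}(x_t),\quad G_t=J_tJ_t^\top .$$

Then

$$\dot J_t=-J_tA_t,\qquad J_1=I,\qquad B_t=\frac{t}{(1-t)^2}\operatorname{Cov}(X_1\mid X_t=x_t).\tag{1}$$

For a finite stage set $\mathcal T\subset[0,1)$, Anonymous (2026) define the Gramian $W_{\mathcal T}=\sum_{t\in\mathcal T}G_t$ and the spectral contrast $\chi(\mathcal T)=\operatorname{cond}W_{\mathcal T}$. We write $\chi_0=\operatorname{cond}G_0$ for the source stage and $\chi_c=\operatorname{cond}\int_0^1G_t\,dt$ for dense uniform replanning. For Gaussian data they show that $\chi_c=\sqrt{\chi_0}$.

### 2.2 Known constraints on the Jacobian

The map $\Psi_{0\to1}$ is the heat-flow transport of Kim and Milman (2012). Its Lipschitz theory bounds $A_t$ at each time and integrates the bound (Mikulincer and Shenfeld, 2023; Brigati and Pedrotti, 2024; Stéphanovitch, 2026). Tanana (2017) and, for a standard Gaussian source, Lavenant and Santambrogio (2022) showed that heat-flow maps need not be optimal transport maps. Failure of monotonicity, which we locate exactly, is a stronger property. Ben-Hamu et al. (2024) expressed $J_0$ as a time-ordered exponential of posterior covariances. Huang et al. (2026) identified denoiser guidance as the one-step approximation of flow-map guidance. We know of no earlier characterization of the histories that occur.

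**Borrowed tools.** We use the sharp extension theorem of Wells (1973) and Le Gruyer (2009). Turning interpolation conditions into exact worst cases is the idea behind performance estimation in optimization (Taylor et al., 2017). The convergence of denoisers to proximal maps is classical (see Darbon and Langlois, 2021), as is gluing with a logarithmic cutoff (see Bär and Hanke, 2022).

## 3 REALIZABLE HISTORIES

### 3.1 The history of a trajectory

Fix $0<s_-<s_+$ and put $\ell=s_+^{-2}$, $L=s_-^{-2}$ and $\kappa=L/\ell$. Let $\mathcal P_d(s_-,s_+)$ be the class of densities $p\propto e^{-V}$ on $\mathbb R^d$ with $\nabla V$ Lipschitz and $\ell I\preceq\nabla^2V\preceq LI$ almost everywhere. A prior has *condition number at most $\kappa$* if it lies in such a class, at any scale.

The *history* of a seed is the path $\Sigma_t$ defined by

$$\Sigma_t^{-1}=\operatorname{Cov}(X_1\mid X_t=x_t)^{-1}-\lambda_tI,\qquad\lambda_t=t^2/(1-t)^2 .$$

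Thus $\Sigma_t$ is the covariance of the Gaussian prior that would give the same posterior covariance at time $t$. With $C_t=t^2\Sigma_t+(1-t)^2I$,

$$A_t=(t\Sigma_t-(1-t)I)\,C_t^{-1},\qquad B_t=t\,\Sigma_tC_t^{-1}.\tag{2}$$

**Lemma 1 (Single-time bounds).** *With expectations under the posterior,*

$$s_-^2I\preceq(\mathbb E\nabla^2V)^{-1}\preceq\Sigma_t\preceq\mathbb E(\nabla^2V)^{-1}\preceq s_+^2I.\tag{3}$$

*Hence $a_-I\preceq\nabla v_t\preceq a_+I$ everywhere, where $c_\pm(t)=t^2s_\pm^2+(1-t)^2$ and $a_\pm=\dot c_\pm/(2c_\pm)$.*

Call a continuous symmetric path $\Sigma$ on $[0,1]$ *admissible* if $s_-^2I\preceq\Sigma_t\preceq s_+^2I$. Any such path defines $A_t,B_t,J_t$ through (2) and the differential equation in (1).

Call it *realizable* if it is the $L^1$ limit of the histories of seeds $x_0^n$ under priors $p_n\in\mathcal P_d(s_-^n,s_+^n)$ with $s_\pm^n\to s_\pm$. By Grönwall's inequality, the Jacobians then converge uniformly. The path is *realizable in the tails* if also $|x_0^n|\to\infty$.

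### 3.2 A two-time criterion

Given an admissible path and a unit vector $z$, define

$$\dot b_t=-A_tb_t,\quad b_0=z,\qquad q_t=tb_t,\qquad m_t=\int_0^t\Sigma_r\,dq_r,\qquad\varphi_t=\int_0^t\langle q_r,dm_r\rangle.\tag{4}$$

Writing $\delta$ for the increment from time $r$ to time $t$, consider the condition

$$\Big|\delta\varphi-\tfrac12\langle q_r+q_t,\delta m\rangle\Big|\le\frac{\langle\delta q-\ell\,\delta m,\;L\,\delta m-\delta q\rangle}{2(L-\ell)}\qquad\text{for all }r,t\in[0,1].\tag{5}$$

**Theorem 2 (Realization).** *Let $\Sigma$ be admissible.*

*(a) It is realizable in the tails if and only if (5) holds for some unit vector $z$. In that case the priors can be taken smooth and the convergence of histories uniform.*

*(b) If it is realizable but not in the tails, it is the exact history of a prior in $\mathcal P_d(s_-,s_+)$ and is real-analytic on $(0,1)$. So (5) decides realizability for every non-analytic admissible path.*

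*(c) Condition (5) holds whenever $z$ is an eigenvector of every $\Sigma_t$.*

From a distant seed, the posterior travels along a magnified copy of the curve $m_t$, covering many times its own width. Different noise levels then read the curvature of $V$ at different places. Condition (5) says that these readings fit into one potential.

By (c), appending one coordinate makes every admissible path realizable. That coordinate cannot always be dropped.

**Proposition 3 (Planar obstruction).** *Let $d=2$. A smooth path with eigenvalues $s_-^2,s_+^2$ and a nonconstant eigenframe is not realizable.*

### 3.3 Gramians and unrestricted priors

**Corollary 4 (All Gramian paths).** *Along every trajectory of a prior in $\mathcal P_d(s_-,s_+)$, in the Loewner order,*

$$G_1=I,\qquad c_+G_t\ \text{is nondecreasing},\qquad c_-G_t\ \text{is nonincreasing}.\tag{6}$$

*Conversely, every symmetric path satisfying (6) is a uniform limit of leading $d\times d$ blocks of paths $G_t$ of priors in $\mathcal P_{d+1}(s_-^n,s_+^n)$, with $s^n_\pm\to s_\pm$. Diagonal paths need no extra coordinate.*

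Without log-concavity, only positivity of the posterior covariance remains. Let $a_t^\circ=(2t-1)/(t^2+(1-t)^2)$, the value of $A_t$ for scalar standard Gaussian data.

**Theorem 5 (Unrestricted priors).** *Let $A_t$ be an integrable symmetric $d\times d$ path with $I+(1-t)A_t\succeq0$. There are smooth positive densities on $\mathbb R^{1+d}$, each with bounded log-Hessian, and seeds along whose trajectories $\nabla v_t$ converges in $L^1[0,1]$ to $a_t^\circ\oplus A_t$.*

The rotating generator of Anonymous (2026, Proposition 9) is positive semidefinite. It therefore occurs, to any accuracy, as a block of the dynamics of actual targets in $\mathbb R^3$.

## 4 CONSEQUENCES FOR STATE OPTIMIZATION

### 4.1 How much can replanning hurt?

Let $\gamma_-\le\gamma_+$ be the extreme eigenvalues of $G_0$. They lie in $[s_-^2,s_+^2]$. Put

$$\overline G(t)=\min\Big\{\frac{s_+^2}{c_+},\frac{\gamma_+}{c_-}\Big\},\qquad\underline G(t)=\max\Big\{\frac{s_-^2}{c_-},\frac{\gamma_-}{c_+}\Big\}.$$

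**Theorem 6 (Fourth-root law).** *For every prior in $\mathcal P_d(s_-,s_+)$, every seed and every stage set,*

$$\chi(\mathcal T)\le\frac{\sum_{\mathcal T}\overline G}{\sum_{\mathcal T}\underline G},\qquad\chi_c\le\frac{\int_0^1\overline G}{\int_0^1\underline G}\le\min\Big\{\sqrt\kappa,\ \frac4\pi\,\chi_0^{1/2}\kappa^{1/4}\Big\}.\tag{7}$$

*For each choice of $\gamma_\pm$, one sequence of planar priors, with $s^n_\pm\to s_\pm$, attains all these ratios in the limit. When $\chi_0=1$, the largest dense ratio is $(2/\pi+o(1))\kappa^{1/4}$ as $\kappa\to\infty$.*

These extremal seeds are rare. Outside the log-concave class, the Gaussian ordering can be reversed at most seeds.

**Proposition 7.** *For every $\varepsilon>0$ there is a smooth positive planar density with bounded log-Hessian such that, with probability at least $1-\varepsilon$, $G_t$ is within $\varepsilon$ of $s_-^2\operatorname{diag}(1/c_+,1/c_-)$ for all $t\le1-\varepsilon$.*

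The contrast $c_+/c_-$ of this limiting path increases strictly from $1$ to $\kappa$.

### 4.2 How far can the transport turn a correction?

Let $\kappa_t=\kappa\,c_-(t)/c_+(t)$, which decreases from $\kappa$ to $1$. Recall that a map $T$ is *monotone* if $\langle T(x)-T(x'),x-x'\rangle\ge0$ for all $x,x'$.

**Theorem 8 (Monotonicity threshold).** *For $p\in\mathcal P_d(s_-,s_+)$ and $x\ne x'$,*

$$\angle\big(x-x',\ \Psi_{t\to1}(x)-\Psi_{t\to1}(x')\big)\le\tfrac14\log\kappa_t.\tag{8}$$

*If $d\ge3$, then $\Psi_{0\to1}$ is monotone for every prior of condition number at most $\kappa$ if and only if $\kappa\le e^{2\pi}$. If $d=2$, the same guarantee holds for some $\kappa>e^{2\pi}$.*

### 4.3 Can placement replace depth?

At stage $t$, RHSO minimizes $\Phi(P_t(x))+|x-\bar x|^2/(2\eta)$, where $\bar x$ is the state reached. The MeanFlow planner uses $P_t=\Psi_{t\to1}$, and the direct planner uses $P_t=D_t$.

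Take a linear objective $\Phi(x)=\langle g,x\rangle$, so that an inaccurate endpoint does not itself corrupt $\nabla\Phi$. Each minimizer satisfies $x-\bar x=-\eta\nabla P_t(x)^\top g$. With exact execution, the output is therefore $x_1-\eta Rg+o(\eta)$, where

$$R=W_{\mathcal T}\quad\text{(MeanFlow)},\qquad R=\sum_{t\in\mathcal T}J_tB_t\quad\text{(direct)}.$$

On the power grid $t_k=(k/N)^\beta$, the direct response divided by $N$ tends to

$$R_\nu=\int_0^1\nu(t)J_tB_t\,dt,\qquad\nu(t)=\beta^{-1}t^{1/\beta-1}.$$

Equation (1) gives $\frac{d}{dt}[(1-t)J_t]=-J_tB_t$. On the uniform grid, therefore,

$$\int_0^1J_tB_t\,dt=J_0.\tag{9}$$

**Dense replanning is one step on the seed.** By (9), all the backpropagations through the denoiser add up, to first order, to moving the seed along $-g$. For Gaussian data, $J_0=\Sigma^{1/2}=\frac2\pi\int_0^1G_t\,dt$, so the two planners then differ only by a scalar gain. This is consistent with the small benefit of depth under replanning reported by Anonymous (2026, Table 3). For other data the two can point in opposing directions.

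Call a planner *safe at $\kappa$* if $\langle g,Rg\rangle\ge0$ for every $g$, every seed and every prior of condition number at most $\kappa$. The MeanFlow planner is always safe. Let $\kappa_\star\approx10.72$ be the root of

$$\arcsin\frac{\kappa-1}{\kappa+1}+\frac14\log\kappa=\frac\pi2.\tag{10}$$

**Theorem 9 (Depth thresholds).** *Let $d\ge3$ and consider the direct planner.*

*(a) On any fixed finite stage set containing a positive time, it is safe if and only if $\kappa\le\kappa_\star$.*

*(b) In the dense limit with $\beta\le1$, it is safe if and only if $\kappa\le e^{2\pi}$. No exponent $\beta>0$ makes it safe at a larger $\kappa$.*

*(c) In each of these unsafe cases there are $c>0$ and priors on $\mathbb R^{3n}$, of condition number at most $\kappa$, with the following property. With probability at least $1-e^{-cn}$ over the seed, $\langle g,Rg\rangle$ is negative definite on a subspace of dimension at least $cn$.*

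Parts (a) and (b) are compatible because the examples in (a) have a data scale below the noise level of the last stage.

## 5 CONCLUSION

With one spare coordinate, consistency across noise levels places no further constraint on the limiting Jacobians along a trajectory. Worst-case questions about flow priors then reduce to control problems for matrices. Solving them shows that replanning can create a contrast of order $\kappa^{1/4}$, and that it extends the safe range of a shallow planner from $\kappa_\star$ to $e^{2\pi}$.

**Limitations.** The results concern exact flows, and Theorem 9 is first order in the gain. The realizing seeds lie far in the tails, except in Proposition 7 and Theorem 9(c). In the latter the constant may be tiny and the bad subspace depends on the seed. We make no claim about how often trained image models behave this way.

**Outlook.** The planar monotonicity threshold remains unknown. We also do not know whether every exact history satisfies (5), which would remove the analytic exception in Theorem 2(b).

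## REFERENCES

Anonymous. Mean flows as controllable priors for solving inverse problems. Submission to ICLR 2027, 2026.

C. Bär and B. Hanke. Local flexibility for open partial differential relations. *Comm. Pure Appl. Math.*, 75, 2022.

H. Ben-Hamu, O. Puny, I. Gat, B. Karrer, U. Singer, and Y. Lipman. D-Flow: Differentiating through flows for controlled generation. In *ICML*, 2024.

H. J. Brascamp and E. H. Lieb. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *J. Funct. Anal.*, 22, 1976.

G. Brigati and F. Pedrotti. Heat flow, log-concavity, and Lipschitz transport maps. arXiv:2404.15205, 2024.

J. Darbon and G. P. Langlois. On Bayesian posterior mean estimators in imaging sciences and Hamilton–Jacobi partial differential equations. *J. Math. Imaging Vision*, 63, 2021.

Z. Geng, M. Deng, X. Bai, J. Z. Kolter, and K. He. Mean flows for one-step generative modeling. In *NeurIPS*, 2025.

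J. Y. Huang, J. Lin, S. Shah, K. Nair, and N. M. Boffi. How to guide your flow: Few-step alignment via flow map reward guidance. arXiv:2604.27147, 2026.

Y.-H. Kim and E. Milman. A generalization of Caffarelli's contraction theorem via (reverse) heat flow. *Math. Ann.*, 354, 2012.

H. Lavenant and F. Santambrogio. The flow map of the Fokker–Planck equation does not provide optimal transport. *Appl. Math. Lett.*, 133, 2022.

E. Le Gruyer. Minimal Lipschitz extensions to differentiable functions defined on a Hilbert space. *Geom. Funct. Anal.*, 19, 2009.

Y. Lipman, R. T. Q. Chen, H. Ben-Hamu, M. Nickel, and M. Le. Flow matching for generative modeling. In *ICLR*, 2023.

D. Mikulincer and Y. Shenfeld. On the Lipschitz properties of transportation along heat flows. In *Geometric Aspects of Functional Analysis*, Springer, 2023.

E. M. Stein. *Singular Integrals and Differentiability Properties of Functions*. Princeton University Press, 1970.

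A. Stéphanovitch. Lipschitz regularity in flow matching and diffusion models: Sharp sampling rates and functional inequalities. arXiv:2604.06065, 2026.

A. Tanana. Comparison of transport map generated by heat flow interpolation and the optimal transport Brenier map. arXiv:1709.06464, 2017.

A. B. Taylor, J. M. Hendrickx, and F. Glineur. Smooth strongly convex interpolation and exact worst-case performance of first-order methods. *Math. Program.*, 161, 2017.

J. C. Wells. Differentiable functions on Banach spaces with Lipschitz derivatives. *J. Differential Geom.*, 8, 1973.

H. Whitney. Analytic extensions of differentiable functions defined in closed sets. *Trans. Amer. Math. Soc.*, 36, 1934.

## A THEORY DETAILS AND PROOFS

### A.1 Setting

We use five classical facts. Here $\Gamma\subset\mathbb R^d$ is compact.

**(F1)** For a density proportional to $e^{-U}$, with $U$ strongly convex and $\nabla U$ Lipschitz,
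$$(\mathbb E\nabla^2U)^{-1}\preceq\operatorname{Cov}\preceq\mathbb E(\nabla^2U)^{-1}.$$
These are the Cramér–Rao and Brascamp–Lieb (1976) inequalities, extended from smooth $U$ by mollification.

**(F2)** Values $h$ and gradients $k$ on $\Gamma$ extend to a function on $\mathbb R^d$ with $M$-Lipschitz gradient if and only if, for all $x,y\in\Gamma$,
$$\big|h(y)-h(x)-\tfrac12\langle k(x)+k(y),y-x\rangle\big|\le\tfrac M4|y-x|^2-\tfrac1{4M}|k(y)-k(x)|^2$$
(Wells, 1973; Le Gruyer, 2009).

**(F3)** Continuous values, gradients and Hessians on $\Gamma$ extend to a $C^2$ function if the Taylor remainders of the values and gradients are uniformly $o(|y-x|^2)$ and $o(|y-x|)$ (Whitney, 1934).

**(F4)** Off $\Gamma$ there is a smooth function $\varrho$ comparable to $\operatorname{dist}(\cdot,\Gamma)$, with $|\nabla\varrho|\le C$ and $\|\nabla^2\varrho\|\le C/\varrho$ (Stein, 1970, Ch. VI).

**(F5)** If $P\succ0$ has condition number $k$, then $\max_g\angle(g,Pg)=\arcsin\frac{k-1}{k+1}$ (Kantorovich's inequality).

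*Proof of Lemma 1.* The posterior potential has Hessian $H+\lambda_tI$, where $H=\nabla^2V$. Since
$$x^\top(\mathbb EH^{-1})^{-1}x=\min\{\mathbb E\,Y^\top HY:\mathbb EY=x\}$$
and $\mathbb E|Y|^2\ge|x|^2$, we have
$$\big(\mathbb E(H+\lambda_tI)^{-1}\big)^{-1}\succeq(\mathbb EH^{-1})^{-1}+\lambda_tI.$$
Inverting (F1) and subtracting $\lambda_tI$ gives (3) at every state. By (2), each eigenvalue of $A_t$ is a nondecreasing function of the corresponding eigenvalue of $\Sigma_t$, strictly so for $0<t<1$. This gives the bounds $a_\pm$. □

In particular, $v_t$ is uniformly Lipschitz. Also $v_t(0)$ is bounded, because $\mathbb E|v_t(X_t)|\le\mathbb E|X_1-X_0|$. The flow therefore extends to $t=1$ as a $C^1$ diffeomorphism.

### A.2 Distant seeds

**Lemma 10.** *Suppose $0\prec\ell'I\preceq\nabla^2f_n\preceq L'I$, $\nabla f_n\to\nabla f$ locally uniformly, and $\Lambda_n\to\infty$. Take $p_n\propto\exp(-\Lambda_n^2f_n(x/\Lambda_n))$ and seeds with $x_0^n/\Lambda_n\to z$. Define $m(t,\xi)$ by*

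$$(1-t)^2\nabla f(m)+t^2m=t\xi.\tag{11}$$

*Then $x_t^n/\Lambda_n$ converges uniformly to the unique solution of*

$$\dot\xi_t=\frac{m(t,\xi_t)-\xi_t}{1-t},\qquad\xi_0=z.\tag{12}$$

*Moreover, the posterior of $X_1/\Lambda_n$ given $X_t=x_t^n$ concentrates at $m(t,\xi_t)$ in mean square, uniformly in $t<1$.*

*Proof.* Define $m_n$ by (11) with $f_n$ in place of $f$. The left side of (11) is strongly monotone with constant $c=\min_t(t^2+\ell'(1-t)^2)>0$. So $m_n$ and $m$ are uniformly Lipschitz in $\xi$ and locally bounded, and
$$|m_n-m|\le c^{-1}(1-t)^2|\nabla f_n(m)-\nabla f(m)|.$$

Given $X_t=\Lambda_n\xi$, the potential $U$ of $u=X_1/\Lambda_n$ is minimized at $m_n(t,\xi)$ and is $c\Lambda_n^2(1-t)^{-2}$-strongly convex. Integration by parts gives $\mathbb E\langle\nabla U,u-m_n\rangle=d$. Hence
$$\mathbb E|u-m_n|^2\le d(1-t)^2/(c\Lambda_n^2).$$

The rescaled velocities $(\mathbb Eu-\xi)/(1-t)$ therefore converge to the field in (12), uniformly in $t<1$ and locally uniformly in $\xi$. That field is locally bounded up to $t=1$ by (11). All the fields are uniformly Lipschitz by Lemma 1. Grönwall's inequality gives the convergence of trajectories, and the two displayed bounds then give the concentration. □

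### A.3 Proof of Theorem 2

From (2), $I-tA_t=(1-t)C_t^{-1}$. So (4) gives

$$\dot m_t=(1-t)\Sigma_tC_t^{-1}b_t,\qquad t\,\dot m_t=(1-t)B_tb_t.\tag{13}$$

Subtract $\frac{\ell+L}{4}|u|^2$ from the data $(\varphi_t,q_t)$ at $u=m_t$ and apply (F2) with $M=(L-\ell)/2$. This shows that (5) is equivalent to the existence of $f$ with Lipschitz gradient and

$$\ell I\preceq\nabla^2f\preceq LI,\qquad f(m_t)=\varphi_t,\qquad\nabla f(m_t)=q_t.\tag{14}$$

**Sufficiency in (a).** Let $f$ satisfy (14), and put $Q_t=\Sigma_t^{-1}$ and $\Gamma=\{m_t:0\le t\le1\}$.

*Step 1: prescribing the Hessian on $\Gamma$.* By (13), $\dot\varphi_t>0$ on $(0,1)$, so the curve $m_t$ is injective. Its unit tangent is continuous on $[0,1]$. Hence nearby points of $\Gamma$ have nearby parameters, and the arc between them is at most twice their distance. Uniformly,
$$\delta q-Q_r\delta m=\int_r^t(Q_u-Q_r)\,dm_u=o(|\delta m|).$$
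Integrating once more along the curve gives
$$\delta\varphi-\langle q_r,\delta m\rangle-\tfrac12\langle\delta m,Q_r\delta m\rangle=o(|\delta m|^2).$$
By (F3), some $F\in C^2(\mathbb R^d)$ has value $\varphi_t$, gradient $q_t$ and Hessian $Q_t$ at $m_t$.

*Step 2: gluing.* Near $\Gamma$, the difference $E=F-f$ satisfies $|E|\le C\varrho^2$ and $|\nabla E|\le C\varrho$. Fix a smooth $\theta:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,-2]$ and to $0$ on $[-1,\infty)$. Set $\psi=\theta(\varepsilon\log\varrho)$, with $\psi=1$ on $\Gamma$. By (F4), $|\nabla\psi|\le C\varepsilon/\varrho$ and $\|\nabla^2\psi\|\le C\varepsilon/\varrho^2$.

The function $f^\varepsilon=f+\psi E$ equals $F$ near $\Gamma$, and almost everywhere
$$\nabla^2f^\varepsilon=(1-\psi)\nabla^2f+\psi\nabla^2F+O(\varepsilon).$$
The support of $\psi$ shrinks to $\Gamma$ as $\varepsilon\to0$. So the spectrum of $\nabla^2f^\varepsilon$ lies in $[\ell-o(1),L+o(1)]$.

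*Step 3: following the curve.* Fix a small $\varepsilon$. Apply Lemma 10 to smooth mollifications $f_n\to f^\varepsilon$, with $\Lambda_n=n$ and seeds $nz$. Put
$$\xi_t=tm_t+(1-t)^2b_t.$$
Since $\nabla f^\varepsilon(m_t)=tb_t$, equation (11) gives $m(t,\xi_t)=m_t$. By (13),
$$\dot\xi_t=m_t+(1-t)\big[B_t-2I-(1-t)A_t\big]b_t=m_t-(1-t)b_t,$$
which is (12). Thus the rescaled posteriors concentrate at $m_t$, uniformly in $t$.

The Hessians $\nabla^2f_n$ are uniformly bounded above and below, and converge to $\nabla^2F$ uniformly near $\Gamma$. Both inner bounds in (3) therefore converge uniformly to $\Sigma_t$. A diagonal sequence with $\varepsilon\to0$ proves sufficiency.

**Necessity in (a).** Translating the data does not change the history of a seed, so assume that $V_n$ has its minimum $0$ at the origin. Put $\Lambda_n=|x_0^n|$ and $f_n(u)=\Lambda_n^{-2}V_n(\Lambda_nu)$. Along a subsequence, $x_0^n/\Lambda_n\to z$, and by Arzelà–Ascoli $f_n\to f$ in $C^1_{\rm loc}$ with $\ell I\preceq\nabla^2f\preceq LI$. Lemma 10 applies.

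Let $p_{n,t}$ be the density of $X_t$ and set
$$b_t^n=-\frac{\nabla\log p_{n,t}(x_t^n)}{\Lambda_n}=\frac{x_t^n-tD_t^n(x_t^n)}{\Lambda_n(1-t)^2}.$$
Differentiating the continuity equation gives
$$\dot b_t^n=-A_t^nb_t^n+\Lambda_n^{-1}\nabla\operatorname{div}v_t^n(x_t^n).$$
Here $\nabla\operatorname{div}v_t^n$ is $t^2(1-t)^{-5}$ times a third central moment of the posterior. By strong log-concavity, it is bounded uniformly in $n$ and $x$ when $t$ stays away from $1$. Since $A^n\to A$ in $L^1$, Grönwall's inequality gives $b_t^n\to b_t$ for $t<1$, with $b$ as in (4).

Write $\tilde m_t=m(t,\xi_t)$. Lemma 10 yields $\xi_t=t\tilde m_t+(1-t)^2b_t$. Then (11) gives $\nabla f(\tilde m_t)=q_t$. Differentiating the formula for $\xi_t$ and using (12) gives $t\dot{\tilde m}_t=(1-t)B_tb_t$ on $(0,1)$. As $\tilde m_0=0$, equation (13) implies $\tilde m=m$. By the chain rule, $f(m_t)=\varphi_t$. This is (14).

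**Part (b).** Now the seeds are bounded. After the same translation, a subsequence has convergent seeds and $V_n\to V$ in $C^1_{\rm loc}$. By dominated convergence, posterior moments converge locally uniformly on $[0,1)\times\mathbb R^d$. So $\Sigma$ is the history of the limiting prior and seed. Posterior moments are real-analytic in $(t,x)$ for $0<t<1$, hence so are the trajectory and its history.

**Part (c).** The vectors $b_t,q_t,m_t$ are multiples of $z$, and $\langle m_t,z\rangle$ increases strictly. Along this segment, $d\langle q,z\rangle/d\langle m,z\rangle=\langle z,Q_tz\rangle\in[\ell,L]$. So the data extend to a function $f_0$ on $\mathbb R$ with $\ell\le f_0''\le L$. Then
$$f(u)=f_0(\langle u,z\rangle)+\tfrac\ell2|u-\langle u,z\rangle z|^2$$
satisfies (14). □

### A.4 Proof of Proposition 3

By Theorem 2 there are two cases to exclude.

Suppose first that (5) holds, and apply it on $[t-h,t+h]$. Since $\dot q=Q\dot m$ and $(Q-\ell I)(LI-Q)=0$, the right side is $O(h^4)$. The expression inside the absolute value is
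$$\tfrac23h^3\big(\langle\dot q,\ddot m\rangle-\langle\ddot q,\dot m\rangle\big)+O(h^4)=-\tfrac23h^3\langle\dot m,\dot Q\dot m\rangle+O(h^4).$$
Hence $\langle\dot m,\dot Q\dot m\rangle=0$.

On an interval where the frame has nonzero angular velocity, $\dot Q$ is nonzero and off-diagonal in that frame. So $\dot m_t$ is an eigenvector of $\Sigma_t$, and by (13) so is $b_t$. Then $\dot b_t=-A_tb_t$ is parallel to $b_t$, and this eigenvector does not rotate. This is a contradiction.

Suppose next that the path is an exact history. If $\Sigma_t\zeta=s_+^2\zeta$, then (3) forces $\nabla^2V\zeta=\ell\zeta$ almost everywhere. Two nonparallel such vectors give $\nabla^2V=\ell I$. Hence $\Sigma_t=s_+^2I$, again a contradiction. □

### A.5 Gramian paths and unrestricted priors

*Proof of Corollary 4.* Since $\dot G=-2JAJ^\top$, Lemma 1 gives $-2a_+G\preceq\dot G\preceq-2a_-G$, which is (6).

Conversely, a path satisfying (6) is positive definite and Lipschitz. Solve $\dot J=\frac12\dot GG^{-1}J$ with $J_1=I$. Both $JJ^\top$ and $G$ solve
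$$\dot Y=\tfrac12\big(\dot GG^{-1}Y+YG^{-1}\dot G\big),\qquad Y_1=I,$$
so they agree. Thus $A=-J^{-1}\dot J=-\frac12J^{-1}\dot GJ^{-\top}$ is symmetric, with spectrum in $[a_-,a_+]$.

Invert (2) to obtain a measurable $\Sigma_t$, and approximate it in $L^1$ by admissible paths. Theorem 2(a,c) applies to their direct sums with the scalar $s_+^2$. If $G$ is diagonal, all these paths can be taken diagonal, and the theorem applies directly. □

*Proof of Theorem 5.* By $L^1$ approximation, assume that $A$ is smooth, that $B_t=I+(1-t)A_t\succ0$ on $(0,1)$, and that $A_t=a_t^\circ I$ near both endpoints. Then $Q_t=t(1-t)^{-2}B_t^{-1}-\lambda_tI$ is smooth and equals $I$ near the endpoints.

Let $c_t=t^2+(1-t)^2$. The function $\tau(t)=t/\sqrt{c_t}$ is an increasing diffeomorphism of $(0,1)$. Fix a smooth compactly supported $\psi:\mathbb R^d\to[0,1]$ that is even and equals $1$ near $0$. For $K>0$ define
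$$H(\tau(t),w)=\exp\big(-\tfrac12\psi(w/K)\,w^\top(Q_t-I)w\big),$$
with $H=1$ when the first argument is outside $(0,1)$. Then $H-1$ is smooth and compactly supported.

Let the prior have density proportional to $h(s,w)=H(s/\Lambda,w)$ relative to the standard Gaussian. Its log-Hessian is bounded. Gaussian integration by parts gives
$$v_t(x)=a_t^\circ x+\frac{1-t}{c_t}\,\frac{\mathbb E\nabla h(Y)}{\mathbb Eh(Y)},\qquad Y\sim\mathcal N\Big(\frac{tx}{c_t},\frac{(1-t)^2}{c_t}I\Big).$$

The function $h$ is even in $w$, and each derivative of $h$ involving $s$ is $O(1/\Lambda)$. So the trajectory of the seed $(\Lambda,0)$ is $(\Lambda\sqrt{c_t}+O(1/\Lambda),0)$. Along it, the first coordinate of $Y/\Lambda$ tends to $\tau(t)$ in mean, uniformly in $t$. Differentiating the formula for $v_t$ shows that, as $\Lambda\to\infty$, $\nabla v_t$ tends uniformly to $a_t^\circ\oplus A_t^K$. Here $A_t^K$ is the time-$t$ velocity Jacobian at $w=0$ of the prior proportional to $H(\tau(t),w)e^{-|w|^2/2}$.

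That prior's posterior at $w=0$ is proportional to
$$\exp\Big(-\tfrac12w^\top\big[(1-\psi(w/K))(1+\lambda_t)I+\psi(w/K)(Q_t+\lambda_tI)\big]w\Big).$$
Outside a compact subinterval of $(0,1)$ we have $Q_t=I$ and $A_t^K=A_t$. On that subinterval the matrix in brackets is uniformly positive definite. By dominated convergence, the covariance tends uniformly to $(Q_t+\lambda_tI)^{-1}$ as $K\to\infty$. By (1), $A_t^K\to A_t$ uniformly. □

### A.6 Placement

*Proof of Theorem 6.* Comparing $G_t$ with $G_0$ and $G_1$ in (6) gives $\underline G\,I\preceq G_t\preceq\overline G\,I$. This proves the ratio bounds.

Since $c_+/c_-$ increases, the path $\operatorname{diag}(\overline G,\underline G)$ satisfies (6). It starts at $\operatorname{diag}(\gamma_+,\gamma_-)$, and $\underline G\le\overline G$. Corollary 4 gives sharpness.

Substituting $\sigma=(1-t)/t$,
$$\int_0^1\overline G=\int_0^\infty\min\Big\{\frac{s_+^2}{s_+^2+\sigma^2},\frac{\gamma_+}{s_-^2+\sigma^2}\Big\}d\sigma\le\min\Big\{\frac\pi2s_+,\,2\sqrt{\gamma_+}\Big\},$$
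$$\int_0^1\underline G=\int_0^\infty\max\Big\{\frac{s_-^2}{s_-^2+\sigma^2},\frac{\gamma_-}{s_+^2+\sigma^2}\Big\}d\sigma\ge\frac\pi2\max\Big\{s_-,\frac{\gamma_-}{s_+}\Big\}.$$
The last maximum is at least $s_-$ and at least $\sqrt{\gamma_-}\,\kappa^{-1/4}$. This proves (7).

For the asymptotics, the ratio is scale invariant, so take $s_-=1$, $s_+=S$ and $\gamma_\pm=\rho^2S$. If $\rho\notin[\frac12,2]$, the displayed bounds make the ratio at most $\frac2\pi\sqrt S$.

Uniformly for $\rho\in[\frac12,2]$, rescaling $\sigma$ by $\sqrt S$ and applying dominated convergence shows that the first integral is $(2+o(1))\rho\sqrt S$. The second equals $\frac\pi2(1+\rho^2)$ minus the integral of the corresponding minimum, which is at most $2\rho/\sqrt S$. So the ratio is
$$(1+o(1))\,\frac4\pi\,\frac{\rho}{1+\rho^2}\sqrt S .$$
Its maximum is $(2/\pi+o(1))\kappa^{1/4}$. □

*Proof of Proposition 7.* Choose a smooth, positive, $1$-periodic $h$ of mean $1$ with $\int_0^1h\mathbf 1_{\{h=\sqrt\kappa\}}>1-\varepsilon/2$. Let $p_n(x)\propto h(nx)e^{-x^2/(2s_+^2)}$, and take the prior $p_n\otimes\mathcal N(0,s_-^2)$. Its flow acts coordinatewise, and the second coordinate has $G_t=s_-^2/c_-$.

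In the first coordinate, trajectories preserve quantiles and $J_t=p_{n,t}(x_t)/p_n(x_1)$. Since $p_n\to\mathcal N(0,s_+^2)$ weakly, $x_1\to s_+x_0$. Uniformly for $t\le1-\varepsilon$, the smoothed densities and distribution functions converge, so $x_t\to\sqrt{c_+}\,x_0$. Hence, for each seed,
$$h(nx_1)J_t\to s_+/\sqrt{c_+}$$
uniformly on this range. Finally, $\mathbb P(h(nX_1)=\sqrt\kappa)$ has a limit above $1-\varepsilon/2$. Taking $n$ large proves the claim. □

### A.7 Turning angles and depth

Put $\bar a=(a_++a_-)/2$ and $\omega=(a_+-a_-)/2$, so that $\int_t^1\omega=\frac14\log\kappa_t$.

**The turning path.** Let $\vartheta(t)=\int_0^t\omega$, and let $\zeta_t\in\mathbb R^2$ be the unit vector at angle $\vartheta(t)$. Give $\Sigma_t$ the eigenvalues $s_\pm^2$ in the directions $\vartheta(t)\pm\pi/4$. Then $A_t\zeta_t=\bar a\zeta_t+\omega\zeta_t^\perp$, so $\exp(\int_0^t\bar a)\,\zeta_t$ solves the linearized flow. Consequently,

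$$\langle\zeta_0,J_0\zeta_0\rangle=\sqrt{s_-s_+}\,\cos\big(\tfrac14\log\kappa\big).\tag{15}$$

For $d\ge3$, the direct sum of any admissible planar path with $s_+^2I_{d-2}$ is a uniform limit of histories, by Theorem 2. Strict inequalities for $J_0$ and $R$ therefore pass to smooth priors. To stay within a given condition number above a threshold, we build the path with a smaller one that is still above it.

*Proof of Theorem 8.* The difference $y$ of two trajectories solves $\dot y=\bar Ay$, where $\bar A$ is the average of $\nabla v_t$ over the segment between them. By Lemma 1, $\|\bar A-\bar aI\|\le\omega$. The direction $\zeta=y/|y|$ satisfies
$$|\dot\zeta|=\big|(I-\zeta\zeta^\top)(\bar A-\bar aI)\zeta\big|\le\omega .$$
This proves (8), and hence monotonicity for $\kappa\le e^{2\pi}$. For $e^{2\pi}<\kappa<e^{4\pi}$ the quantity (15) is negative, which settles $d\ge3$.

Suppose the planar claim fails. Then there are planar priors with condition numbers at most $\kappa^n\downarrow e^{2\pi}$, and seeds at which $J_0$ turns some vector by more than $\pi/2$. Scaling the data reparametrizes $t/(1-t)$ and multiplies $\Psi_{0\to1}$ by a constant, so we may take $s_-^n=1$. After a rotation and possibly a reflection, the polar angle $\vartheta_n$ of the transported vector satisfies $\vartheta_n(0)=0$ and $\vartheta_n(1)\ge\pi/2$.

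Now $\dot\vartheta_n\le\omega^n$, $\omega^n\to\omega$ uniformly, and $\int_0^1\omega=\pi/2$. So $\dot\vartheta_n\to\omega$ in $L^1$, and almost everywhere along a subsequence. The number $\dot\vartheta_n$ is the off-diagonal entry of $A_t^n$ in the frame at angle $\vartheta_n$. A symmetric $2\times2$ matrix with spectrum in $[a_-,a_+]$ and off-diagonal entry $\omega$ must have both diagonal entries equal to $\bar a$. Hence the histories converge almost everywhere, and boundedly, to the turning path. This contradicts Proposition 3. □

*Proof of Theorem 9.* **(a)** We have $B_0=0$, and $\operatorname{cond}B_t\le\kappa_t$ for $t>0$. By (F5) and the infinitesimal form of (8), $\angle(g,J_tB_tg)$ is at most the left side of (10). For $\kappa\le\kappa_\star$, every stage therefore contributes a nonnegative amount to $\langle g,Rg\rangle$.

For the converse, take $\kappa$ slightly above $\kappa_\star$ and let $t^*=\max\mathcal T$. On $[0,t^*]$ set $\Sigma_t=\Sigma^0=\operatorname{diag}(s_+^2,s_-^2)$. Then $R=J_{t^*}P$, where
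$$P=C_{t^*}^{1/2}\sum_{t\in\mathcal T}t\,\Sigma^0C_t^{-3/2}\succ0 .$$
Choose $g$ extremal for $P$ in (F5). On $(t^*,1]$, use the turning path started in the direction of $Pg$ and turning away from $g$. The total angle from $g$ to $Rg$ is
$$\arcsin\frac{\operatorname{cond}P-1}{\operatorname{cond}P+1}+\frac14\log\kappa_{t^*}.$$
As $s_\pm\to0$ with $\kappa$ fixed, both $\operatorname{cond}P$ and $\kappa_{t^*}$ tend to $\kappa$. The angle then lies in $(\pi/2,\pi)$, so $\langle g,Rg\rangle<0$. Interpolating across the jump on a short interval after $t^*$ makes the path admissible and preserves this strict inequality.

**(b)** If $\beta\le1$, then $\nu$ is nondecreasing, and integration by parts gives
$$R_\nu=\nu(0)J_0+\int_0^1\dot\nu(t)(1-t)J_t\,dt .$$
For $\kappa\le e^{2\pi}$, (8) gives $\langle g,J_tg\rangle\ge0$ for all $t$, so the planner is safe.

Now let $\beta>0$ be arbitrary, let $e^{2\pi}<\kappa<e^{4\pi}$, and take the turning path. Then $\|J_tB_t\|\le s_+k(t)$, where
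$$k(t)=ts_+^2c_+^{-3/2}=-\frac d{dt}\frac{1-t}{\sqrt{c_+}}$$
is a probability density on $[0,1]$. As $s_\pm\to0$ with $\kappa$ fixed, $k\to0$ uniformly on compact subsets of $[0,1)$. Since $\nu$ is integrable and continuous at $1$, identity (9) gives
$$\|R_\nu-\nu(1)J_0\|\le s_+\int_0^1|\nu-\nu(1)|\,k\,dt=o(s_+).$$
By (15),
$$\langle\zeta_0,R_\nu\zeta_0\rangle/s_+\to\nu(1)\,\kappa^{-1/4}\cos\big(\tfrac14\log\kappa\big)<0 .$$

**(c)** Take a counterexample $p$ on $\mathbb R^3$, with objective $g$. The response is continuous in the seed, so $\langle g,Rg\rangle<0$ has some probability $\alpha>0$. The product $p^{\otimes n}$ obeys the same curvature bounds, and its response is block diagonal with independent blocks. By Hoeffding's inequality, at least $\alpha n/2$ blocks fail, with probability at least $1-e^{-\alpha^2n/2}$. The copies of $g$ in those blocks span the required subspace, with $c=\alpha^2/2$. □
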